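# Coded Distributed Computing with Pre-set Function Assignment: The Price of Uncoordinated Data Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded distributed computing usually relies on a master that decides which node stores which file. We study how much is lost when the nodes instead fetch files independently at random. Storage sizes are arbitrary, and the output functions are assigned in an arbitrary, possibly overlapping way. Files are stored uncoded, intermediate values are long, and the number of files tends to infinity. We give a linear program whose value $U$ depends only on the storage sizes and the assignment, and prove that every placement needs communication load at least $U/2$. If some node stores all files, almost every placement achieves $U$ asymptotically. Uncoordinated placement then costs at most twice as much as the best placement designed for the given assignment, and the constant 2 is best possible. If no node stores all files, and unfetched files stay at an auxiliary node, the worst-case factor is at most 4 and tends to 2 as the computation load grows. When one node stores all files and every other node stores a vanishing fraction, a second scheme lowers the upper bound to $e/(e-1)$.

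## I. Introduction

In a MapReduce job, nodes map input files to intermediate values (IVs), shuffle the IVs, and reduce them to outputs. Li *et al.* [1] showed that mapping each file at several nodes allows coding in the Shuffle phase. They found the optimal communication load for symmetric function assignments, using a placement chosen by a master.

Several works consider unequal nodes. Kiamari *et al.* [2] solved the case of three nodes with one function each. Woolsey *et al.* [3], [4] proved constant gaps for their own combinatorial placements and assignments. Xu and Tao [5] allowed arbitrary storage sizes and disjoint function sets. For assignments chosen by the designer, they proved a constant gap to an equivalent homogeneous system.

Wang and Wu [6] observed that often no such design is possible, because nodes fetch data on their own and choose their own functions. They formulated the problem with pre-set placement and assignment and proposed one-shot and few-shot coded transmission (OSCT and FSCT). They gave sufficient conditions under which these schemes meet the lower bound of Yu *et al.* [7] (see also [8]). Outside those conditions, no bound on the gap was given.

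This leaves two questions. What is the optimal load of a typical uncoordinated system with an arbitrary assignment? And how much better could a master have done?

### A. Main Contributions

Call a node a *server* if it can store all files. The following results assume uncoded storage, and the upper bounds hold in the limit of many files and long IVs.

- **A converse for all pre-set systems.** We define a linear program $U$ of polynomial size. Every placement with the given storage sizes needs load at least $U/2$, under any shuffling code.
- **The load of almost every system, within a factor of 2.** With a server, all but a vanishing fraction of the placements with the given sizes achieve $U+o(1)$, for all assignments at once. On such typical placements, OSCT and FSCT can lose a factor $\Omega(K/\log K)$ with $K$ nodes.
- **The exact price of uncoordinated placement.** With a server, the worst ratio between the optimal loads of random and of designed placement is exactly 2. Without a server, with unfetched files kept at an auxiliary node, it lies between 2 and 4 and tends to 2 as the computation load grows.
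- **A smaller price for small nodes.** With a server, if every other node stores at most a fraction $m^*$ of the files, the ratio is at most $\frac{e}{(e-1)(1-m^*)}$. It can exceed $1.29$ for arbitrarily small $m^*$.

The main difficulty is the converse. It uses only the storage sizes, so it must hold for every correlation that a master could create between the stored sets.

### B. Comparison with Coded Caching Schemes

The IVs of one function act as one file in a caching system. Our model is thus a caching problem with unequal caches and arbitrary sets of requests, in which all files are placed in the same way.

For equal caches and single requests, the worst-case rate of the decentralized scheme of Maddah-Ali and Niesen [9] is at most 1.5 times that of their centralized scheme [10]. This tight bound is due to Yan *et al.* [11]. For unequal caches and single requests, Wang *et al.* [12] analyzed zero-padded delivery and gave a gap of 12 to the cut-set bound. Sengupta and Tandon [13] proved constant gaps for multiple requests and equal caches.

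These results concern the worst demand. Ours hold for each demand pattern separately, against a placement that knows the pattern. On the other hand, the converses in [12], [13] allow coded storage and ours does not.

Section II gives the model, Section III an example, and Section IV the results. Sections V and VI present the two schemes. Sections VII and VIII discuss limitations and conclude. The converses are proved in the appendices.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $(z)^+=\max\{z,0\}$. For a nonnegative vector $x$, let $x(S)=\sum_{k\in S}x_k$, and let $|x|$ be the sum of all entries. The indicator of an event $A$ is $\mathbf 1_A$. We take $0/0=0$.

## II. Problem Formulation

We use the model of [1], [6], with $K$ nodes, $N$ files and $Q$ functions. The IVs $v_{q,n}$, for $q\in[Q]$ and $n\in[N]$, are independent uniform strings of $V$ bits.

1. *Map phase.* Node $k$ stores the files in $\mathcal M_k\subseteq[N]$ and obtains all their IVs. Every file is stored somewhere.
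2. *Shuffle phase.* Each node broadcasts a function of its IVs.
3. *Reduce phase.* Node $k$ must recover $v_{q,n}$ for all $q\in\mathcal W_k\subseteq[Q]$ and all $n$.

The load is the number of broadcast bits divided by $QNV$. Let $L^*(\mathcal M,\mathcal W)$ be its infimum over all $V$ and all codes. The *holder set* of file $n$ is $T_n=\{k:n\in\mathcal M_k\}$. We write $T$ for the holder set of a uniformly random file.

**Definition 1 (Storage profile).** A profile is a vector $\mathbf m$ of rationals $m_k\in(0,1]$ with computation load $r=\sum_km_k\ge1$. A placement *respects* $\mathbf m$ if $|\mathcal M_k|\le m_kN$ for all $k$. A node with $m_k=1$ is a *server*. Let $\mathcal K$ be the set of the other nodes, assumed nonempty, and put

$$p_k=\frac{m_k}{1-m_k}\quad(k\in\mathcal K),\qquad D_q=\{k\in\mathcal K:q\in\mathcal W_k\},\qquad m^*=\max_{k\in\mathcal K}m_k .$$

**Definition 2 (Orchestrated load).** $L_{\rm orc}(\mathbf m,\mathcal W)$ is the infimum of $L^*(\mathcal M,\mathcal W)$ over all $N$ and all placements respecting $\mathbf m$. The placement may depend on $\mathcal W$.

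**Definition 3 (Uncoordinated load).** Let every $m_kN$ be an integer. In the *uncoordinated placement* $\mathcal R$, each node $k$ independently picks a uniformly random set of $m_kN$ files. Files picked by nobody stay at an auxiliary node $0$, which stores nothing else and has no function. Define

$$L_{\rm unc}(\mathbf m,\mathcal W)=\limsup_{N\to\infty}\mathbb E\,L^*(\mathcal R,\mathcal W).$$

Node $0$ holds an expected fraction at most $e^{-r}$ of the files. With a server it is empty, and $\mathcal R$ is uniform over all placements with sizes $m_kN$.

The cost of having no server will be measured by

$$\kappa=\begin{cases}1,&\text{if there is a server},\\[1mm] \min\Big\{2,\dfrac{r+1}{r-\ln r}\Big\},&\text{otherwise.}\end{cases}$$

## III. A Toy Example

Let $Q\ge2$ and $\epsilon=1/Q$. Node 1 has $m_1=\epsilon$ and wants function 1. Node 2 has $m_2=1-\epsilon$ and wants all other functions. Node 3 is a server. Nodes 1 and 2 each lack wanted IVs of normalized size $\epsilon(1-\epsilon)$.

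A master gives Node 1 exactly the files that Node 2 lacks. Each of the two then knows everything the other needs, and the server sends one XOR. Hence

$$L_{\rm orc}\le\epsilon(1-\epsilon).\tag{1}$$

Without coordination, Node 1 knows only a fraction $\epsilon$ of what Node 2 needs. The transmissions must deliver all of Node 1's demand, and also the part of Node 2's demand that Node 1 does not know. Lemma 1 below, with the list $(1,2)$, gives

$$L_{\rm unc}\ge\epsilon(1-\epsilon)+\epsilon(1-\epsilon)^2=(2-\epsilon)\,\epsilon(1-\epsilon).\tag{2}$$

Thus coordination can save a factor arbitrarily close to 2. We will show that, with a server, no larger system or pattern of overlapping functions allows it to save more.

## IV. Main Results

A *list* is a sequence of distinct nodes. A list *wins* a pair of sets $(D,T)$ if it contains a node of $D\cup T$ and the first such node is not in $T$. We start from the acyclic bound of index coding [14], which has been used for caching in [15], [16] and for computing in [3].

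**Lemma 1.** For every random list $\pi$ independent of $T$,

$$L^*(\mathcal M,\mathcal W)\ge\frac1Q\sum_{q}\Pr\big[\pi\text{ wins }(D_q,T)\big].$$

*Proof.* It suffices to treat a fixed list $(k_1,k_2,\dots)$. Let $B_i$ contain the IVs $v_{q,n}$ for which $k_i$ is the first listed node of $D_q\cup T_n$ and $k_i\notin T_n$. Reveal all IVs outside $\bigcup_iB_i$. Node $k_i$ wants all of $B_i$ and stores nothing in $B_j$ for $j\ge i$. The transmissions therefore determine $B_1,B_2,\dots$ in turn, and need at least $V\sum_i|B_i|$ bits. ∎

### A. The Optimal Load within a Factor of Two

Define

$$U(\mathbf m,\mathcal W)=\min_{\lambda\in\mathbb R_+^Q}\ \frac1Q\bigg[\sum_{q}\lambda_q+\max_{k\in[K]}\frac1{m_k}\sum_{q\in\mathcal W_k}(1-m_k-\lambda_q)^+\bigg].\tag{3}$$

This is a linear program with $O(KQ)$ variables and constraints.

**Theorem 1 (Converse).** For every $N$, every assignment $\mathcal W$, and every placement $\mathcal M$ respecting $\mathbf m$,

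$$L^*(\mathcal M,\mathcal W)\ge\tfrac12\,U(\mathbf m,\mathcal W).$$

The bound remains valid if nodes with no functions and arbitrary stored files are added.

The proof is in Appendix A.

**Theorem 2 (Achievability).** Fix $K$, $\mathbf m$ and $\varepsilon>0$. With probability tending to one as $N\to\infty$, the uncoordinated placement satisfies

$$L^*(\mathcal R,\mathcal W)\le\kappa\,U(\mathbf m,\mathcal W)+\varepsilon$$

for all $Q$ and $\mathcal W$ simultaneously. Linear codes suffice.

The proof is in Section V.

**Theorem 3 (Price of uncoordinated placement).** For all $\mathbf m$ and $\mathcal W$,

$$L_{\rm unc}\le2\kappa\,L_{\rm orc}.$$

Over systems with a server, the supremum of $L_{\rm unc}/L_{\rm orc}$ is exactly 2. Over systems with no server and $r\ge r_0$, the supremum lies in $[2,4]$ and tends to 2 as $r_0\to\infty$.

*Proof.* Since $L^*\le1$, Theorem 2 gives $L_{\rm unc}\le\kappa U$. Theorem 1 gives $U\le2L_{\rm orc}$. With a server, (1) and (2) show that 2 cannot be lowered.

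For the last claim, replace the server in Section III by any number $j\ge2$ of nodes with storage $1/2$ and no functions. Bound (2) is unchanged. The master lets two of these nodes split both $\mathcal M_1$ and $\mathcal M_2$ in half. Each sends half of the XOR, so (1) also holds. Here $r=1+j/2$ is arbitrarily large. Finally, $\kappa\le2$, and $\kappa\to1$ as $r\to\infty$. ∎

**Remark 1.** With a server, both $L_{\rm orc}$ and $L_{\rm unc}$ lie in $[U/2,U]$. The toy example also shows that the constant $1/2$ in Theorem 1 is best possible.

### B. Systems with Small Nodes

Define the concave program

$$\Lambda(\mathbf m,\mathcal W)=\max\bigg\{\frac1Q\sum_q\frac{y(D_q)}{1+y(D_q)}\ :\ y\in\mathbb R_+^{\mathcal K},\ \sum_{k\in\mathcal K}p_ky_k\le1\bigg\}.\tag{4}$$

**Theorem 4.**

(a) Every placement respecting $\mathbf m$ satisfies $L^*(\mathcal M,\mathcal W)\ge(1-m^*)\Lambda$.

(b) Theorem 2 holds with $U$ replaced by $\frac e{e-1}\Lambda$. Consequently,

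$$L_{\rm unc}\le\frac e{e-1}\cdot\frac{\kappa}{1-m^*}\,L_{\rm orc}.$$

(c) There are systems with a server and arbitrarily small $m^*$ for which $L_{\rm unc}/L_{\rm orc}\ge\frac32(1-e^{-2})>1.29$.

Part (b) is proved in Section VI, and parts (a) and (c) in Appendix B.

### C. Comparison with Previous Works

*1) Schemes.* OSCT and FSCT [6] combine IVs only within a cluster, that is, among IVs with the same set $D_q\cup T_n$. This restriction can be expensive on typical placements.

Take a server and $Q$ disjoint groups of $s=\lceil\log_2 4Q\rceil$ nodes. Each node of group $q$ has storage $1/2$ and wants only function $q$. Setting $\lambda=0$ in (3) gives $L_{\rm unc}\le1/Q$.

The expected fraction of files whose holder set contains a whole group is at most $Q2^{-s}\le1/4$. For every other file, the cluster $D_q\cup T_n$ contains exactly one whole group, so it carries IVs of function $q$ only. A fixed node of group $q$ lacks half of the files. These clusters must therefore carry expected load at least $1/(4Q)$ for each $q$. Any scheme that codes within clusters thus has expected load at least $1/4$, a loss of a factor $Q/4=\Omega(K/\log K)$.

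*2) Lower bounds.* The bound of [7] charges $d/(t+d-1)$ for an IV stored by $t$ nodes and needed by $d$ others. It is exact for the symmetric systems of [1], but can be loose by a factor of order $K$. Take a server and $K-1$ nodes with storage $1/2$, one of which wants the only function. Under $\mathcal R$ the expected bound is at most $1/(K-1)$, whereas $L^*=U=1/2$.

## V. XOR-and-Parity Transmission (Proof of Theorem 2)

The scheme combines the two delivery procedures of [9], with zero padding as in [12]. Program (3) chooses the mixture separately for each function and each node.

### A. Reduction to Ideal Libraries

Measure lengths in units of $QNV$ bits, and put

$$\mu(S)=\prod_{k\in S}m_k\prod_{k\notin S}(1-m_k),\qquad S\subseteq[K].$$

An *ideal library* with profile $\mathbf m$ has, for each $q$ and $S$, a string $v_{q,S}$ of length $\mu(S)/Q$ known to the nodes in $S$. Node $0$ holds the strings with $S=\emptyset$. This definition also makes sense for real $m_k$.

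Under $\mathcal R$, the fraction $\hat\mu(S)$ of files picked by exactly the nodes in $S$ has mean $\mu(S)$ and variance $O(1/N)$. Hence $\sum_S|\hat\mu(S)-\mu(S)|\le\varepsilon$ with probability tending to one. This event does not depend on $Q$ or $\mathcal W$.

On this event, concatenate the IVs of each function and holder set. Send any excess over the ideal length uncoded, and fill any shortfall with zeros. This leaves an ideal library at a cost of at most $\varepsilon$. We treat lengths as real numbers, since rounding costs vanish as $V\to\infty$.

### B. Transmission Strategy with a Server

Suppose that one sender knows all strings. Let $\lambda$ be optimal in (3), and write $U=u+\frac1Q\sum_q\lambda_q$. For $k\in\mathcal K$ and $q\in\mathcal W_k$, set

$$\phi_{q,k}=\frac{(1-m_k-\lambda_q)^+}{1-m_k}\in[0,1].$$

Then $\frac1Q\sum_{q\in\mathcal W_k}\phi_{q,k}\le up_k$.

*1) Encoding.* For each $S$ and each $k\in S\cap\mathcal K$, concatenate a fraction $\phi_{q,k}$ of every string $v_{q,S\setminus\{k\}}$ with $q\in\mathcal W_k$. The result has length at most

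$$up_k\,\mu(S\setminus\{k\})=u\,\mu(S).$$

The sender broadcasts the zero-padded XOR of these concatenations over $k$.

Next, for each $q$, the sender regards all data of function $q$ as a word over a large field of characteristic two. It broadcasts parity symbols of a systematic maximum distance separable code, of total length $\lambda_q/Q$.

*2) Decoding.* In the XOR for $S$, Node $k\in S$ knows every summand except its own. After decoding the XORs, it lacks a fraction $(1-m_k)(1-\phi_{q,k})\le\lambda_q$ of the data of each $q\in\mathcal W_k$. The parity symbols correct these erasures.

*3) Overall communication load.* The load is at most $u\sum_S\mu(S)+\frac1Q\sum_q\lambda_q=U$. The code is linear over $\mathbb F_2$.

### C. Transmission without a Server

We first recall an argument of Porter and Wootters [17]: the nodes can replace the sender of any linear code at twice the load.

For each bit $b$ wanted by Node $k$, decodability gives a linear function $\psi_{k,b}$ of that node's stored bits such that $b+\psi_{k,b}$ lies in the span of the transmissions. Choose a maximal independent subset of these sums. Its size is at most the length of the code. For each chosen sum, a holder of $b$ sends $b$ and Node $k$ sends $\psi_{k,b}$. Every node can then compute all the sums and decode. This gives the factor 2.

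For the other factor in $\kappa$, let $t=(\ln r)/r$. Cut each string $v_{q,S}$ into parts indexed by the subsets $J\subseteq S$, with relative lengths $t^{|J|}(1-t)^{|S\setminus J|}$. The parts with a fixed index $J$ form an ideal library, scaled by the factor

$$\prod_{k\in J}tm_k\prod_{k\notin J}(1-tm_k).$$

These factors sum to one. The profile of library $J$ is

$$m^J_k=1\quad(k\in J),\qquad m^J_k=\frac{(1-t)m_k}{1-tm_k}\quad(k\notin J).\tag{5}$$

For $k\notin J$, since $1-tm_k\ge1-t$,

$$\frac1{m_k^J}\Big(1-m^J_k-\frac{\lambda_q}{1-t}\Big)^+\le\frac{(1-m_k-\lambda_q)^+}{(1-t)m_k}.$$

Hence $U(\mathbf m^J,\mathcal W)\le U(\mathbf m,\mathcal W)/(1-t)$.

If $J\ne\emptyset$, any node of $J$ acts as the sender for library $J$. The library $J=\emptyset$ has scale at most $e^{-tr}$, and we serve it at twice the load. The total is at most

$$\frac{1+e^{-tr}}{1-t}\,U=\frac{r+1}{r-\ln r}\,U .$$

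This proves Theorem 2. ∎

## VI. Split-Storage Transmission (Proof of Theorem 4(b))

When several users request the same file, some of the XORs of [9] are linear combinations of others. Yu *et al.* [15] discovered this for single requests. To exploit it for arbitrary overlapping sets, we let each node divide its storage among the functions it wants.

The allowed divisions form the set

$$\mathcal P=\{a\in\mathbb R_+^Q:\ a(\mathcal W_k)\le p_k\text{ for all }k\in\mathcal K\}.$$

We work with an ideal library and, until the last step, with a sender that knows all strings.

### A. Transmission of One Layer

**Lemma 2.** Let $a\in\mathcal P$ and $u\ge0$. Suppose each pair $(q,S)$ has a string of length $ua_q\mu(S)$, known to the nodes in $S$ and wanted by those in $D_q$. A linear code delivers all these strings with load at most $u(1-e^{-|a|})$.

*Proof.* Servers need nothing, so consider only the nodes in $\mathcal K$. Then $\mu(S)=Z^{-1}\prod_{k\in S}p_k$, where $Z=\prod_{k\in\mathcal K}(1+p_k)$.

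Give Node $k$ the *labels* $q\in\mathcal W_k$, with weights $a_q$, and one private label of weight $p_k-a(\mathcal W_k)$. Its label weights sum to $p_k$.

Let $\mathcal A$ be the commutative $\mathbb F_2$-algebra with a generator $\theta_{k,j}$ for each label $j$ of each node $k$, subject to

$$\theta_{k,j}\,\theta_{k,j'}=0\quad\text{for all }j,j',\text{ including }j=j'.$$

The monomials in which no node occurs twice form a basis. Grade $\mathcal A$ by the multiset of labels in a monomial. The weight $\omega(d)$ of a degree $d$ is the product of its label weights, and $\omega(M)$ denotes the weight of the degree of $M$. For a graded space $\mathcal B$, put

$$\|\mathcal B\|=\sum_d\omega(d)\dim\mathcal B_d .$$

The monomials with node set $S$ have total weight $\prod_{k\in S}p_k$. In particular, $\|\mathcal A\|=Z$.

*1) Encoding.* Cut the string of $(q,S)$ into blocks $b_{q,M}$ of length $ua_q\omega(M)/Z$, one for each monomial $M$ with node set $S$. Put

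$$f_q=\sum_{k\in D_q}\theta_{k,q},$$

and let $\mathcal I$ be the graded ideal generated by $f_1,\dots,f_Q$. For each degree $d$, form

$$\Phi_d=\sum_{(q,M):\ \deg M+\{q\}=d}f_qM\otimes b_{q,M}.$$

All blocks in this sum have length $u\omega(d)/Z$, and each $f_qM$ lies in $\mathcal I_d$. The sender broadcasts the coordinates of $\Phi_d$ in a fixed basis of $\mathcal I_d$. The total load is $u\|\mathcal I\|/Z$.

*2) Decoding.* Suppose Node $k$ needs $b_{q,M}$, so that $q\in\mathcal W_k$ and $k$ does not occur in $M$. It computes the coefficient of $\theta_{k,q}M$ in the corresponding $\Phi_d$. This coefficient is $b_{q,M}$ plus blocks $b_{q',M'}$ in which $M'$ contains $\theta_{k,q}$. Node $k$ stores those blocks and subtracts them.

*3) Load.* In characteristic two, $f_q^2=0$. Thus, for any graded quotient algebra $\mathcal B$ of $\mathcal A$, multiplication by $f_q$ maps $\mathcal B/f_q\mathcal B$ onto $f_q\mathcal B$. This map multiplies weights by $a_q$, so

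$$\|\mathcal B\|=\|\mathcal B/f_q\mathcal B\|+\|f_q\mathcal B\|\le(1+a_q)\,\|\mathcal B/f_q\mathcal B\|.$$

Taking the quotients by $f_1,\dots,f_Q$ in turn gives

$$\|\mathcal A/\mathcal I\|\ge Z\prod_q(1+a_q)^{-1}\ge Ze^{-|a|}.$$

Hence $u\|\mathcal I\|/Z\le u(1-e^{-|a|})$. ∎

### B. Overall Communication Load

For $w\in\mathbb R^Q$, define

$$C(w)=\inf\Big\{\sum_iu_i\big(1-e^{-|a^i|}\big):\ u_i\ge0,\ a^i\in\mathcal P,\ \sum_iu_ia^i\ge w\Big\},$$

where the families are finite. Let $w^0=(1/Q,\dots,1/Q)$. By splitting the strings into layers, padding with zeros, and applying Lemma 2, we achieve any load above $C(w^0)$.

The function $C$ is finite because every $p_k$ is positive. It is also subadditive and positively homogeneous. A subgradient $z$ at $w^0$ therefore satisfies

$$\frac1Q\sum_qz_q=C(w^0),\qquad z\cdot w\le C(w)\quad\text{for all }w.$$

Since $C(w)=0$ for $w\le0$, we have $z\ge0$. Moreover,

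$$z\cdot a\le1-e^{-|a|}\quad\text{for all }a\in\mathcal P,\tag{6}$$

which implies $z_q\le1$.

Fix $a\in\mathcal P$ and $\zeta\in[0,1]$. Keep only the coordinates of $a$ with $z_q>\zeta$, and let $\tau$ be their sum. The resulting vector is in $\mathcal P$, so (6) gives

$$\sum_q(z_q-\zeta)^+a_q\le1-e^{-\tau}-\zeta\tau\le\int_0^\infty(e^{-\sigma}-\zeta)^+\,d\sigma.\tag{7}$$

Let $c=1-1/e$ and $F(v)=cv/(1-cv)$. On $[0,1]$,

$$F(v)=cv+\int_0^1F''(\zeta)(v-\zeta)^+d\zeta,\qquad F''\ge0 .$$

Combining the inequalities (7) with these weights yields

$$\sum_qF(z_q)a_q\le\int_0^\infty F(e^{-\sigma})\,d\sigma=-\ln(1-c)=1\quad\text{for all }a\in\mathcal P.$$

By linear programming duality, there is $y\ge0$ with $\sum_kp_ky_k\le1$ and $y(D_q)\ge F(z_q)$ for all $q$. Therefore

$$\Lambda\ge\frac1Q\sum_q\frac{F(z_q)}{1+F(z_q)}=\frac cQ\sum_qz_q=c\,C(w^0).$$

This proves Theorem 4(b) when there is a server.

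Otherwise, apply Section V-C. For $k\notin J$, the profile (5) replaces $p_k$ by $(1-t)p_k$. If $y$ is feasible in (4) for $\mathbf m^J$, then $(1-t)y$, extended by zeros, is feasible for $\mathbf m$. This rescaling keeps at least a fraction $1-t$ of the objective. Hence $\Lambda(\mathbf m^J,\mathcal W)\le\Lambda(\mathbf m,\mathcal W)/(1-t)$, and the same factor $\kappa$ results. ∎

## VII. Discussions

*1) Number of files and overhead.* Our upper bounds need $N$ large enough for all $2^K$ holder classes to have nearly their expected sizes. We make no claim for $N$ polynomial in $K$. As in [6], the nodes learn the placement and assignment before the Shuffle phase. The lower bounds hold for every $N$.

*2) Atypical placements.* Theorem 2 cannot hold for every placement. Take a server and $Q$ nodes that store the same half of the files and want one distinct function each. Lemma 1 gives load at least $1/2$, while $U\le1/Q$.

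*3) Open constants.* We do not know the exact worst-case price without a server when $r$ is small. With a server and $m^*\to0$, we only locate it between $\frac32(1-e^{-2})$ and $\frac e{e-1}$.

## VIII. Conclusion

For uncoded storage, many files and long IVs, a linear program determines the optimal load of a system with a server within a factor of 2. This holds for every storage profile and every pre-set assignment, under both random and optimally designed placement. The most a master can gain by designing the placement is exactly a factor of 2. Without a server, the same constant is approached as the computation load grows.

## Appendix A: Proof of Theorem 1

### A. The Dual Program

Write (3) as the minimum of $u+\frac1Q\sum_q\lambda_q$ over nonnegative $u,\lambda_q,s_{q,k}$ satisfying

$$s_{q,k}+\lambda_q\ge1-m_k\quad(k\in D_q),\qquad\frac1Q\sum_{q\in\mathcal W_k}s_{q,k}\le um_k\quad(k\in\mathcal K).$$

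By duality, there are nonnegative numbers $x_k$ and $\xi_{q,k}$ with

$$U=\frac1Q\sum_q\sum_{k\in D_q}\xi_{q,k}(1-m_k),\qquad\sum_kx_km_k\le1,\qquad\xi_{q,k}\le x_k,\qquad\sum_{k\in D_q}\xi_{q,k}\le1 .$$

Theorem 1 now follows from Lemma 1 and the next lemma, applied to the nodes of $\mathcal K$. Other nodes are never listed, so their storage is irrelevant.

**Lemma 3.** Let $T$ be any random set with $\Pr[k\in T]\le m_k$, and let $x\ge0$ satisfy $\sum_kx_km_k\le1$. There is a single random list $\pi$, independent of $T$, with the following property. For every set $D$ and every $\xi$ supported on $D$ with $0\le\xi\le x$ and $|\xi|\le1$,

$$\Pr\big[\pi\text{ wins }(D,T)\big]\ge\frac12\sum_k\xi_k(1-m_k).$$

We order nodes by exponential clocks, a standard device for rounding linear programs (see, e.g., [18]). A node that stores most files needs separate treatment, because the other nodes can cheaply store everything it lacks.

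### B. Preliminaries

Enlarge $T$ at random so that $\Pr[k\in T]=m_k$. If needed, add a fictitious node that always lies in $T$ and never in $D$, with storage 1 and a weight that makes $\sum_kx_km_k=1$. A win in this modified setting remains a win in the original one after the fictitious node is deleted.

In a *race*, each node with positive rate draws an independent exponential time with that rate, and these nodes are listed by time. Given $T$, a race wins with probability $g/(g+b)$, where $g$ is the total rate of $D\setminus T$ and $b$ is that of $T$. This probability is nondecreasing in $g$.

For $0\le g\le h$ and $s>0$, the inequality of arithmetic and geometric means gives

$$s\,\frac gh\ge g-\frac{gh}{4s}.\tag{8}$$

Call Node $k$ *light* if $m_k\le1/2$, and *heavy* otherwise. Let $\mathcal L$ be the set of light nodes, and put

$$\beta=x(\mathcal L\cap T),\qquad Y=\mathbb E\beta\le1 .$$

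The distribution of the list will depend only on $x$ and the distribution of $T$. To analyze it, fix $D$ and $\xi$, and put

$$\delta=\xi(\mathcal L),\qquad\alpha=\xi(\mathcal L\setminus T),\qquad\gamma=\alpha+\beta-\delta,\qquad\eta=2\,\mathbb E\alpha-\delta .$$

We have $0\le\alpha\le\delta\le1$. Since $\gamma=(x-\xi)(\mathcal L\cap T)$, we have $0\le\gamma\le\beta$. Since light nodes have $m_k\le1/2$, we have $0\le\eta\le\delta$. Also,

$$\alpha(\alpha+\beta)=\alpha\delta+\alpha\gamma\le\delta(\alpha+\gamma),\qquad\mathbb E[\alpha+\gamma]=\eta+Y.\tag{9}$$

Define

$$P_0=\mathbb E\alpha-\frac\delta4(1+\eta)=\frac12\mathbb E\alpha+\frac\eta4(1-\delta).\tag{10}$$

If $Y=1$, every heavy node has $x_k=0$. Race the light nodes with rates $x_j$. By (8) with $s=1$ and by (9), the winning probability is at least $P_0\ge\frac12\mathbb E\alpha$, as required. Assume from now on that $Y<1$.

### C. Construction of the List

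For each heavy node put $\rho_k=(1-Y)/m_k$. Select one heavy node $k$ with probability $x_k/\rho_k$. These probabilities sum to one.

We will build a list from $k$ and the light nodes whose winning probability $P_k$ satisfies

$$P_k\ge P_0,\tag{11}$$

$$P_k\ge P_0+\rho_k\Big(\frac{1-m_k}2-\frac\eta4\Big)\qquad\text{if }k\in D.\tag{12}$$

These bounds imply the lemma. Combine them with weights $1-\xi_k/x_k$ and $\xi_k/x_k$, noting that $\xi_k=0$ for $k\notin D$. Averaging over the selected node and using (10),

$$\Pr[\text{win}]\ge P_0+\sum_{k\notin\mathcal L}\xi_k\Big(\frac{1-m_k}2-\frac\eta4\Big)=\frac12\sum_k\xi_k(1-m_k)+\frac\eta4\big(1-|\xi|\big).$$

The last term is nonnegative.

It remains to prove (11) and (12). Write $m=m_k>1/2$ and $\rho=\rho_k$, so that $Y+\rho m=1$. Let $A$ be the event $\{k\notin T\}$, which has probability $1-m$.

**Case 1: $\mathbb E[\beta\mathbf 1_A]\le1-m$.** Race the light nodes with rates $x_j$, together with Node $k$ at rate $\rho$.

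By (8) and (9),

$$P_k\ge\mathbb E\frac{\alpha}{\alpha+\beta+\rho\mathbf 1_{A^c}}\ge\mathbb E\alpha-\frac14\big(\delta(\eta+Y)+\delta\rho m\big)=P_0 .$$

This is (11).

If $k\in D$, then $P_k\ge\mathbb E[g/h]$, where $g=\alpha+\rho\mathbf 1_A$ and $h=\alpha+\beta+\rho=\delta+\gamma+\rho$. Expanding,

$$\mathbb E[gh]=\mathbb E[\alpha(\alpha+\beta)]+\rho\,\frac{\delta+\eta}2+\rho(1-m)(\delta+\rho)+\rho\,\mathbb E[\gamma\mathbf 1_A].\tag{13}$$

We have two bounds on the last expectation:

$$\mathbb E[\gamma\mathbf 1_A]\le1-m,\qquad\mathbb E[\gamma\mathbf 1_A]\le\mathbb E\gamma=1-\rho m-\frac{\delta-\eta}2 .$$

Averaging them with weights $(2m-1)/m$ and $(1-m)/m$ gives

$$\mathbb E[\gamma\mathbf 1_A]\le(1-m)(2-\rho)-\frac{(1-m)(\delta-\eta)}{2m}.$$

Substitute this and (9) into (13), and use $Y=1-\rho m$:

$$\mathbb E[gh]\le\delta(1+\eta)+\rho\Big[2(1-m)+\eta+(2m-1)\Big(\frac{\delta-\eta}{2m}-\delta\Big)\Big].$$

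The last product is nonpositive, because $2m>1$ and $\eta\ge0$. By (8),

$$P_k\ge\mathbb E\alpha+\rho(1-m)-\frac14\Big(\delta(1+\eta)+2\rho(1-m)+\rho\eta\Big).$$

This is (12).

**Case 2: $\mathbb E[\beta\mathbf 1_A]>1-m$.** Now $\rho m=1-Y<m$, so $\rho<1$. Race the light nodes with rates $x_j$. Independently, with probability $\rho/2$, put Node $k$ in front of them. Let

$$s=1-\frac\rho2>\frac12,\qquad\text{so that}\qquad\frac1s=1+\frac\rho{2s}\le1+\rho .$$

On $A$, putting $k$ in front cannot turn a win into a loss. On $A^c$, Node $k$ is left out with probability $s$. By (8) and (9),

$$P_k\ge\mathbb E\Big[(\mathbf 1_A+s\mathbf 1_{A^c})\frac\alpha{\alpha+\beta}\Big]\ge\mathbb E\alpha-\frac\delta4\Big(\eta+Y+\frac\rho{2s}\,\mathbb E[(\alpha+\gamma)\mathbf 1_{A^c}]\Big).$$

Since $\alpha+\gamma\le1+\beta$, the assumption of this case gives

$$\mathbb E[(\alpha+\gamma)\mathbf 1_{A^c}]\le m+Y-(1-m)=2ms .$$

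Hence $P_k\ge\mathbb E\alpha-\frac\delta4(\eta+Y+\rho m)=P_0$. This is (11).

If $k\in D$, the list wins whenever $k$ is in front and $A$ occurs. Therefore

$$P_k\ge\frac\rho2(1-m)+s\,\mathbb E\frac\alpha{\alpha+\beta}\ge\frac\rho2(1-m)+\mathbb E\alpha-\frac{\delta(\eta+Y)}{4s}.$$

Using $Y=1-\rho m\le s$, $1/s\le1+\rho$ and $\delta\le1$, we get

$$\frac{\delta(\eta+Y)}s\le\delta(1+\eta)+\rho\eta .$$

This gives (12), and completes the proofs of Lemma 3 and Theorem 1. ∎

## Appendix B: Proof of Theorem 4(a) and (c)

*Part (a).* Enlarge $T$ so that $\Pr[k\in T]=m_k$. Let $y$ be optimal in (4), and race the nodes of $\mathcal K$ with rates $x_k=y_k/(1-m_k)$.

Fix $q$ with $y(D_q)>0$. Put $\alpha=x(D_q\setminus T)$ and $\beta=x(\mathcal K\cap T)$. Then

$$\mathbb E\alpha=y(D_q),\qquad\mathbb E\beta\le1,\qquad\alpha\le\frac{y(D_q)}{1-m^*}.$$

By the Cauchy–Schwarz inequality, the winning probability satisfies

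$$\mathbb E\frac\alpha{\alpha+\beta}\ge\frac{(\mathbb E\alpha)^2}{\mathbb E[\alpha(\alpha+\beta)]}\ge(1-m^*)\frac{y(D_q)}{1+y(D_q)}.$$

Lemma 1 completes the proof.

*Part (c).* Take a server and $n\ge3$ nodes, each with storage $2/n$ and one function of its own. The scheme of [10], which places each file at a pair of these nodes, gives $L_{\rm orc}\le(n-2)/(3n)$. Lemma 1 with the list $(1,\dots,n)$ gives

$$L_{\rm unc}\ge\frac1n\sum_{i=1}^n\Big(1-\frac2n\Big)^i=\frac{n-2}{2n}\Big(1-\Big(1-\frac2n\Big)^n\Big)\ge\frac{n-2}{2n}\,(1-e^{-2}).$$

The ratio is at least $\frac32(1-e^{-2})$, and $m^*=2/n$. ∎

## References

[1] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," arXiv:1604.07086.

[2] M. Kiamari, C. Wang, and A. S. Avestimehr, "On heterogeneous coded distributed computing," arXiv:1709.00196.

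[3] N. Woolsey, R.-R. Chen, and M. Ji, "Coded distributed computing with heterogeneous function assignments," arXiv:1902.10738.

[4] N. Woolsey, R.-R. Chen, and M. Ji, "A combinatorial design for cascaded coded distributed computing on general networks," arXiv:2008.00581.

[5] F. Xu and M. Tao, "Heterogeneous coded distributed computing: Joint design of file allocation and function assignment," arXiv:1908.06715.

[6] Y. Wang and Y. Wu, "Coded distributed computing with pre-set data placement and output functions assignment," arXiv:2201.06300.

[7] Q. Yu, S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "How to optimally allocate resources for coded distributed computing?" arXiv:1702.07297.

[8] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459.

[9] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," arXiv:1301.5848.

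[10] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[11] Q. Yan, X. Tang, and Q. Chen, "On the gap between decentralized and centralized coded caching schemes," arXiv:1605.04626.

[12] S. Wang, W. Li, X. Tian, and H. Liu, "Coded caching with heterogenous cache sizes," arXiv:1504.01123.

[13] A. Sengupta and R. Tandon, "Improved approximation of storage-rate tradeoff for caching with multiple demands," *IEEE Trans. Commun.*, vol. 65, no. 5, 2017.

[14] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[15] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[16] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE Information Theory Workshop*, 2016.

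[17] A. Porter and M. Wootters, "Embedded index coding," arXiv:1904.02179.

[18] N. Buchbinder, J. Naor, and R. Schwartz, "Simplex partitioning via exponential clocks and the multiway cut problem," in *Proc. ACM STOC*, 2013.
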